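\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Iterative Hard Thresholding for Low CP-rank Tensors:\\
Trading Restricted Isometry for Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank matrices can be recovered efficiently from any measurement map with a small constant restricted isometry parameter $\delta$. For tensors of order $d\ge3$, side length $n$ and low CANDECOMP/PARAFAC (CP) rank, Grotheer, Li, Ma, Needell and Qin gave a guarantee for Iterative Hard Thresholding that requires $\delta\le\frac12 2^{-n^\alpha}$. In this paper, we construct a new thresholding operator and determine how large $\delta$ may be for a given running time. At fixed rank and order, the method converges linearly from zero in polynomial time when $\delta\lesssim n^{-(d-2)/4-\varepsilon}$. For larger $\delta$ it takes time $\exp(\widetilde O(1+n\delta^{4/(d-2)}))$ per iteration. This holds for every measurement map with the Restricted Isometry Property, with no bound on the factors, no conditioning assumption and no error floor. We also prove a lower bound for low-degree polynomials that matches the exponent $n\delta^{4/(d-2)}$, already for Gaussian maps.
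\end{abstract}

\section{Introduction}

Compressive sensing \cite{CT,Donoho} recovers a structured signal $X$ from linear measurements $y=\A(X)$ that are far fewer than the ambient dimension. One of its simplest algorithms is Iterative Hard Thresholding (IHT),
\begin{equation}\label{eq:IHT}
X^{j+1}=\HH_r\big(X^j+\A^*(y-\A(X^j))\big),
\end{equation}
in which $\HH_r$ returns a nearest $r$-sparse vector \cite{BD} or rank-$r$ matrix \cite{JMD}. Its analysis rests on the restricted isometry property (RIP): $\A$ should preserve squared norms of structured signals up to a factor $1\pm\delta$. For vectors and matrices, a small absolute constant $\delta$ gives linear convergence in polynomial time. Nothing else about $\A$ is used, so a single theorem covers all the random and structured designs known to have the RIP.

\subsection{From matrices to tensors}

Let $X\in\R^{n_1\times\dots\times n_d}$ with $d\ge3$ and $n=\max_i n_i$. The CP-rank of $X$ is the least $r$ for which $X=\sum_{i=1}^r x_{i1}\otimes\dots\otimes x_{id}$. Best approximation is NP-hard even for $r=1$ \cite{HL}, so tensor IHT (TIHT) has to threshold approximately. Rauhut, Schneider and Stojanac \cite{RSS} analyzed TIHT for Tucker-type ranks under a tensor RIP (TRIP), together with an assumption on the accuracy of each thresholding step. Grotheer, Li, Ma, Needell and Qin removed that assumption for the CP-rank. They threshold with the algorithm of Song, Woodruff and Zhong \cite{SWZ}, which takes polynomial time at fixed rank and accuracy $\varepsilon$. Their main theorem is the following.

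\begin{theorem}[\cite{GLMNQ}]\label{thm:old}
Let $X$ have unit norm and a CP decomposition of rank $r$ with factors of norm at most $2^{n^\alpha}$. Suppose that $\A$ has the TRIP over such tensors of rank $3r$ with $\delta\le\frac12 2^{-n^\alpha}$, and that $y=\A(X)+z$ with $\|z\|_2\le 2^{-n^\alpha}/(2\|\A\|_{2\to2})$. Then
\[
\|X^{j+1}-X\|_F\le(2\delta)^j\|X^0-X\|_F+\frac{2\sqrt{1+\delta}\,\|z\|_2+(1+\varepsilon)2^{-n^\alpha/2}}{1-2\delta}.
\]
\end{theorem}

A Gaussian map needs more than $n^d$ measurements to reach such a $\delta$ when $n$ is large. The question is therefore how large $\delta$ can be if the TRIP is the only assumption and the running time is limited.

Later work answers neighboring questions. Zhang and Kileel \cite{ZK} bound the covering numbers of low CP-rank tensors without bounding their factors. Riemannian methods converge under a constant TRIP parameter once they have a good starting point \cite{LZ,ZZ}. For Gaussian maps, spectral methods provide such a point from about $n^{d/2}$ measurements, and Luo and Zhang \cite{LZ} give low-degree evidence that this many are needed. Those initialization proofs use the distribution of $\A$. The preprint \cite{CMWX} reports that the higher order SVD (HOSVD) of $\A^*y$ is an adequate start under a dimension-free TRIP condition. Remark \ref{rem:hosvd} shows that such a condition does not control that start.

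For arbitrary maps, the best route we know is to combine IHT with approximate projections \cite{HIS} and worst-case approximation of the tensor spectral norm. The available ratios are $(n/\log n)^{(d-2)/2}$ in polynomial time \cite{So} and $(n/\ell)^{(d-2)/2}$ in time $n^{O(\ell)}$ \cite{BGGLT}. At fixed rank, this route asks for $\delta\lesssim(\ell/n)^{(d-2)/2}$. For tensors with independent random noise, the corresponding tradeoff has the smaller exponent $(d-2)/4$ \cite{BGL,WEM,Hastings}.

\subsection{Contributions and Organization}

We obtain the exponent $(d-2)/4$ for every map with the TRIP, along the entire tradeoff. At fixed rank, and up to logarithmic factors, TIHT converges globally when
\[
\delta\lesssim(\ell/n)^{(d-2)/4},\qquad\text{at a cost of }\exp(\widetilde O(\ell))\text{ per iteration},\qquad 1\le\ell\le n.
\]
For example, when $d=3$ and $\delta=n^{-1/4}$, the cost is quasi-polynomial, where the route above needs $\exp(\widetilde O(\sqrt n))$. When $\delta=n^{-1/4-\varepsilon}$, the cost is polynomial. The new ingredient is a thresholding operator that tolerates an arbitrary perturbation of small spectral norm.

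Section \ref{sec:main} states the guarantee for this operator and derives the recovery result, Theorem \ref{thm:main}. Section \ref{sec:maps} gives measurement maps to which it applies and proves the matching low-degree bound. Section \ref{sec:op} constructs the operator, and Section \ref{sec:end} lists what remains open.

\section{Main Results for TIHT under the TRIP}\label{sec:main}

Throughout, $d\ge3$ is fixed and $n\ge3$. The letters $c,C,C_0,C_1$ denote positive constants depending only on $d$; the unnumbered ones may change from line to line. Running times count operations in exact real arithmetic, with Gaussian sampling and symmetric eigendecomposition available at polynomial cost.

As in \cite{GLMNQ}, let
\[
S_{r,R}=\Big\{X=\sum_{i=1}^r x_{i1}\otimes\dots\otimes x_{id}\ :\ \|X\|_F=1,\ \|x_{ij}\|_2\le R\Big\}.
\]

\begin{definition}\label{def:trip}
A linear map $\A:\R^{n_1\times\dots\times n_d}\to\R^m$ has the TRIP with parameter $\delta$ if $\big|\|\A(Y)\|_2^2-1\big|\le\delta$ for all $Y\in S_{2,1}$.
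\end{definition}

This is implied by the TRIP of Theorem \ref{thm:old}, since $S_{2,1}\subset S_{3r,R}$ for $R\ge1$.

Let $\M_q$ be the set of tensors whose $d$ mode unfoldings all have rank at most $q$. It contains all tensors of CP-rank at most $q$, and $\M_q+\M_q\subset\M_{2q}$. For $X\ne0$, let $\sigma_{\min}(X)$ be the least nonzero singular value among these unfoldings. We identify tensors with multilinear forms and write
\[
\|E\|_{[q]}=\max\{\ip EY: Y\in\M_q,\ \|Y\|_F\le1\},\qquad \|E\|_\sigma=\|E\|_{[1]}.
\]
Thus $\|\cdot\|_\sigma$ is the spectral norm. Expanding the first $d-1$ modes in orthonormal bases writes any $Y\in\M_q$ as a sum of at most $q^{d-1}$ orthogonal rank-one tensors. Hence
\begin{equation}\label{eq:norms}
\|E\|_{[q]}\le q^{(d-1)/2}\|E\|_\sigma,\qquad \|Y\|_F\le q^{(d-1)/2}\|Y\|_\sigma\quad(Y\in\M_q).
\end{equation}

Our operator has two integer parameters, $1\le\ell\le n$ and $t\ge1$. Set
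\[
L=t\,n^{1/t}\,(n/\ell)^{(d-2)/4}.
\]
Besides the tensor $W$ to be thresholded, the operator receives a current estimate $Y$. The next theorem is proved in Section \ref{sec:op}.

\begin{theorem}\label{thm:op}
Given $W$, $Y\in\M_r$ and $p\in(0,1)$, a randomized algorithm computes a tensor $\HH_r(W;Y)\in\M_r$ in time $n^{(2r)^Ct^2\ell}\log(2/p)$ such that the following hold for each $X\in\M_r$.
\begin{enumerate}
\item[(a)] With probability at least $1-p$,
\[
\|\HH_r(W;Y)-X\|_F\le\tfrac18\|Y-X\|_F+(2r)^CL\,\|W-X\|_\sigma .
\]
\item[(b)] If $X\neq0$ and $\|Y-X\|_F\le\sigma_{\min}(X)/2$, then $\|\HH_r(W;Y)-X\|_F\le C\|W-X\|_{[q]}$, where $q=(2r)^{d-1}$.
\end{enumerate}
\end{theorem}

We run $T$ iterations of TIHT from $X^0=0$, allowing failure probability $p/T$ in each:
\begin{align}
W^j&=X^j+\A^*(y-\A(X^j)),\label{eq:grad}\\
X^{j+1}&=\HH_r(W^j;X^j).\label{eq:thr}
\end{align}
The TRIP enters through one estimate.

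\begin{lemma}\label{lem:trip}
If $\A$ has the TRIP with parameter $\delta$, then for $Y\in\M_q$ and $Y'\in\M_{q'}$,
\[
|\ip{(\A^*\A-\Id)Y}{Y'}|\le d\,(qq')^{(d-1)/2}\,\delta\,\|Y\|_F\|Y'\|_F .
\]
\end{lemma}

\begin{proof}
Let $\mathcal B=\A^*\A-\Id$, and let $U=u_1\otimes\dots\otimes u_d$ and $V=v_1\otimes\dots\otimes v_d$ have unit factors. If $V=U$, then $|\ip{\mathcal BU}V|\le\delta$. The same holds if $V\perp U$, by polarization with $(U\pm V)/\sqrt2\in S_{2,1}$. In general, write $v_i=a_iu_i+w_i$ with $w_i\perp u_i$. Then
\[
V=a_1\cdots a_d\,U+\sum_{i=1}^d a_1u_1\otimes\dots\otimes a_{i-1}u_{i-1}\otimes w_i\otimes v_{i+1}\otimes\dots\otimes v_d .
\]
The $d+1$ terms are mutually orthogonal, and the last $d$ are orthogonal to $U$. Therefore $|\ip{\mathcal BU}V|\le\sqrt{d+1}\,\delta\le d\delta$. Now expand $Y$ and $Y'$ into orthogonal rank-one tensors and use Cauchy--Schwarz.
\end{proof}

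\begin{theorem}[Global convergence of TIHT]\label{thm:main}
There is a constant $C_0$ such that the following holds. Suppose that $\A$ has the TRIP with parameter $\delta\le1/\Lambda$, where
\[
\Lambda=(2r)^{C_0}\,t\,n^{1/t}\,(n/\ell)^{(d-2)/4}.
\]
Let $X$ be any tensor of CP-rank at most $r$, or more generally any tensor in $\M_r$, and let $y=\A(X)+z$ with $z$ arbitrary. With probability at least $1-p$ over the algorithm's own randomness, the iterates \eqref{eq:grad}--\eqref{eq:thr} satisfy, for all $j\le T$,
\begin{equation}\label{eq:main}
\|X^j-X\|_F\le2^{-j}\|X\|_F+\Lambda\|\A^*z\|_\sigma\le2^{-j}\|X\|_F+\Lambda\sqrt{1+\delta}\,\|z\|_2 .
\end{equation}
If $X\ne0$ and $\sigma_{\min}(X)\ge4\Lambda\|\A^*z\|_\sigma$, then on the same event
\begin{equation}\label{eq:main2}
\|X^j-X\|_F\le2^{2-j}\|X\|_F+C\|z\|_2 .
\end{equation}
Each iteration applies $\A$ and $\A^*$ once and takes further time $n^{(2r)^Ct^2\ell}\log(2T/p)$.
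\end{theorem}

\begin{proof}
Put $e_j=\|X^j-X\|_F$ and $\zeta=\|\A^*z\|_\sigma$. The TRIP for rank-one tensors gives $\zeta\le\sqrt{1+\delta}\|z\|_2$. We have
\begin{equation}\label{eq:err}
W^j-X=(\Id-\A^*\A)(X^j-X)+\A^*z,\qquad X^j-X\in\M_{2r}.
\end{equation}
By Lemma \ref{lem:trip}, $\|W^j-X\|_\sigma\le d(2r)^{(d-1)/2}\delta e_j+\zeta$. With probability at least $1-p$, Theorem \ref{thm:op}(a) holds at all $T$ iterations. On this event, for $C_0$ large enough,
\[
e_{j+1}\le\tfrac18e_j+(2r)^CL\big(d(2r)^{(d-1)/2}\delta e_j+\zeta\big)\le\tfrac12e_j+\tfrac12\Lambda\zeta .
\]
Induction gives \eqref{eq:main}.

Now let $s=\sigma_{\min}(X)\ge4\Lambda\zeta$, and let $j_0\ge1$ be the first index with $2^{-j_0}\|X\|_F<s/4$. For $j<j_0$, \eqref{eq:main} gives $e_j\le2^{1-j}\|X\|_F$. For $j\ge j_0$ it gives $e_j\le s/2\le2^{2-j_0}\|X\|_F$, so Theorem \ref{thm:op}(b) applies. For large $C_0$ the number $dq^{d-1}\delta$ is as small as we wish. Lemma \ref{lem:trip} then gives $\|\A^*z\|_{[q]}\le2\|z\|_2$, and with \eqref{eq:err},
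\[
e_{j+1}\le C\big(dq^{d-1}\delta e_j+2\|z\|_2\big)\le\tfrac12e_j+2C\|z\|_2\qquad(j\ge j_0).
\]
Induction from $j_0$ proves \eqref{eq:main2}.
\end{proof}

\begin{corollary}\label{cor:time}
Let $\A$ have the TRIP with parameter $\delta>0$. Theorem \ref{thm:main} applies with the following thresholding times, up to the factor $\log(2T/p)$.
\begin{enumerate}
\item[(a)] If $0<\varepsilon\le1$ and $\delta\le\varepsilon(2r)^{-C}n^{-(d-2)/4-\varepsilon}$, the time is $n^{(2r)^C/\varepsilon^2}$.
\item[(b)] If $\delta\le(2r)^{-C}/\log n$, the time is $\exp\big((2r\log n)^C(1+n\delta^{4/(d-2)})\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\ell=1$ and $t=\lceil1/\varepsilon\rceil$. For (b), take $t=\lceil\log n\rceil$, $B=et(2r)^{C_0}$ and $\ell=\lceil n(B\delta)^{4/(d-2)}\rceil$. Then $B\delta\le1$, so $\ell\le n$, and $\Lambda\le B(n/\ell)^{(d-2)/4}\le1/\delta$.
\end{proof}

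For large $n$, the hypotheses of Theorem \ref{thm:old} imply those of Corollary \ref{cor:time}(a). Under them, the limiting error in \eqref{eq:main} is $n^{O(1)}2^{-n^\alpha}$, which is below the floor $2^{-n^\alpha/2}$ of that theorem, and it vanishes when $z=0$. There are three costs. The contraction factor is $1/2$ instead of $2\delta$, the degree of the polynomial running time depends on $r$, and the iterates lie in $\M_r$. If CP factors are wanted, a CP approximation routine such as that of \cite{SWZ} can be applied once, to $X^T$.

\begin{remark}\label{rem:hosvd}
The HOSVD cannot take the place of $\HH_r$. Let all $n_i=n$, let $X=e_1^{\otimes d}$, and let $F=(n-1)^{-1/2}\sum_{i=2}^ne_2\otimes e_i\otimes e_i\otimes e_1^{\otimes(d-3)}$. Set $\A(Y)=(\ip{X+2F}Y,\Pi Y)$, where $\Pi$ projects onto $\{X,F\}^\perp$. Then
\[
\|\A(Y)\|_2^2-\|Y\|_F^2=4\ip XY\ip FY+3\ip FY^2 .
\]
Since $\|F\|_\sigma=(n-1)^{-1/2}$, the isometry constant on each fixed $\M_q$ is $O(n^{-1/2})$. But $\A^*\A X=X+2F$ has leading mode-one singular vector $e_2$, so its rank-one HOSVD is orthogonal to $X$.
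\end{remark}

\subsection{Measurement maps satisfying the TRIP}\label{sec:maps}

A standard net argument shows that any Johnson--Lindenstrauss map for $e^{Cn}$ points will do.

\begin{lemma}\label{lem:net}
There is a set $\mathcal N$ of at most $e^{Cn}$ tensors such that $\A$ has the TRIP with parameter $\delta$ whenever $\big|\|\A(Y)\|_2^2-\|Y\|_F^2\big|\le\frac\delta8\|Y\|_F^2$ for all $Y\in\mathcal N$.
\end{lemma}

\begin{proof}
Take a $1/(4d)$-net of size at most $(9d)^n$ in the unit sphere of each mode. Let $\mathcal N$ consist of all $U\pm V$, where $U$ and $V$ are outer products of net points. Polarization gives $|\ip{(\A^*\A-\Id)U}V|\le\delta/8$ for these pairs. Let $\beta$ be the maximum of the same quantity over all unit rank-one pairs. Replacing the $2d$ factors by net points one at a time gives $\beta\le\delta/8+\beta/2$, so $\beta\le\delta/4$. Each $Y\in S_{2,1}$ is a sum of two rank-one tensors of norm at most one, so its distortion is at most $4\beta$.
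\end{proof}

With probability $0.99$, a normalized Gaussian map meets this condition when $m\ge C\delta^{-2}n$. So does a normalized subsampled Hadamard transform with random column signs when $m\ge C\delta^{-2}n\log^4n$ \cite{KW}. Taking $t=\lceil\log n\rceil$ and $\delta=1/\Lambda$ gives the following.

\begin{corollary}
Let $1\le\ell\le n$, and draw either map with $m\ge(2r\log n)^Cn^{d/2}/\ell^{d/2-1}$. With probability $0.99$, Theorem \ref{thm:main} applies to every tensor of CP-rank at most $r$, with thresholding time $\exp((2r\log n)^C\ell)\log(2T/p)$.
\end{corollary}

Gaussian maps also indicate that Corollary \ref{cor:time}(b) cannot be much improved. The next calculation follows the low-degree argument of Luo and Zhang \cite{LZ}, keeping track of the dependence on the degree. Let all $n_i=n$, and let $G_1,\dots,G_m$ be independent standard Gaussian tensors. Under $\mathbb P_0$, the numbers $y_i$ are standard Gaussians, independent of each other and of the $G_i$. Under $\mathbb P_1$, $y_i=\ip{G_i}X$, where $X$ is an outer product of $d$ independent uniform unit vectors.

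\begin{proposition}\label{prop:low}
Let $1\le K\le m$ and suppose that $\kappa:=2emK^{d/2-1}n^{-d/2}\le1/2$. Every polynomial $f$ of degree at most $K$ in $(G_i,y_i)_{i\le m}$ satisfies $|\EE_1f-\EE_0f|\le2\kappa\sqrt{\operatorname{Var}_0f}$.
\end{proposition}

\begin{proof}
The products $\prod_ih_{\alpha_i}(G_i)h_{\beta_i}(y_i)$ of normalized Hermite polynomials form an orthonormal basis under $\mathbb P_0$. For a unit tensor $X$, the expectation of $h_\alpha(G)h_\beta(\ip GX)$ is $\sqrt{\beta!/\alpha!}\,X^\alpha$ if $|\alpha|=\beta$, and zero otherwise. Let $X'$ be an independent copy of $X$. By the multinomial theorem, the squared $\mathbb P_1$-means of the nonconstant basis elements of degree at most $K$ sum to at most
\[
\sum_{j=1}^K\binom{m+j-1}{j}\EE\ip X{X'}^j\le\sum_{\substack{2\le j\le K\\ j\text{ even}}}\Big(\frac{2em}j\Big)^j\Big(\frac jn\Big)^{dj/2}\le\frac{\kappa^2}{1-\kappa^2}.
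\]
Here we used that the inner product of independent uniform unit vectors has zero odd moments, and even moments at most $(j/n)^{j/2}$. Cauchy--Schwarz finishes the proof.
\end{proof}

With $m=\lceil Cn/\delta^2\rceil$, the normalized map has the TRIP with parameter $\delta$ with probability $0.99$. Yet polynomials of degree $o(n\delta^{4/(d-2)})$ cannot separate its measurements from pure noise. The low-degree heuristic \cite{KWB} equates degree $K$ with time $\exp(\widetilde\Theta(K))$. It therefore predicts that the exponent in Corollary \ref{cor:time}(b) is optimal at fixed rank, up to logarithmic factors. This prediction is not a proved lower bound for all algorithms.

\section{The Thresholding Operator}\label{sec:op}

The main task is to find a rank-one tensor that correlates with a low-rank tensor $Z$, given $W=Z+E$ with $\|E\|_\sigma$ small. We first build from $W$ a family of large matrices with an approximate common eigenvector. We then recover its eigenvalues, with no control on the rest of the spectrum.

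Several ingredients have precedents. Randomly contracted tensor networks are used in \cite{HSSS,MW}, and averaging an operator over many copies of a vector is used for tensor PCA in \cite{Hastings,WEM}. Those analyses concern random inputs. Lemma \ref{lem:extract} combines learning from logarithmically many tests \cite{Aaronson}, enumeration in the spirit of \cite{BH}, and the linear estimator of one-bit sensing \cite{PV}.

\subsection{An approximate common eigenvector}

In this subsection all tensors are symmetric, of order $d$, on $\R^n$. For a tuple $u=(u_1,\dots,u_{d-2})$ of vectors, let $W[u]$ be the symmetric matrix $W(u_1,\dots,u_{d-2},\cdot,\cdot)$. Consider the multilinear form
\begin{equation}\label{eq:chain}
\Phi_W=a^\top W[u^1]\,W[u^2]\cdots W[u^{4t}]\,b .
\end{equation}
We call its $4t$ matrix factors \emph{nodes}, and its vector arguments \emph{slots}, ordered as written. The \emph{end slots} $a$ and $b$ belong to the first and last nodes. The slots $u^t_1$ and $u^{3t}_1$ are the \emph{probes}. There remain $2k$ slots, where $k=2t(d-2)$, and we label them alternately as \emph{row} and \emph{column} slots.

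Contracting the two probes with $G\in\R^{n\times n}$ turns $\Phi_W$ into a matrix $M(G)$ on $(\R^n)^{\otimes k}$. Fix an integer $N\ge1$, and index the factors of $(\R^n)^{\otimes kN}$ by $[k]\times[N]$. For $\iota\in[N]^k$, let $M_\iota(G)$ act as $M(G)$ on the factors $(1,\iota_1),\dots,(k,\iota_k)$ and as the identity on the others. Define
\begin{equation}\label{eq:A}
\overline M(G)=N^{-k}\sum_{\iota\in[N]^k}M_\iota(G),\qquad A(G)=\tfrac12\big(\overline M(G)+\overline M(G)^\top\big).
\end{equation}
In the error estimate below, the alternation ensures that only half of the slots cost a dimension factor. The averaging reduces that factor from $n$ to $1+n/N$.

\begin{lemma}\label{lem:chain}
Let $W=Z+E$, where $Z\in U^{\otimes d}$ and $\dim U\le\rho$. Let $x$ be a unit vector with $Z(x,\dots,x)=\|Z\|_\sigma=1$. Put
\[
Q=Z[x,\dots,x]^{2t+1},\quad w=x^{\otimes kN},\quad\mu=1+n/N,\quad\theta=\|E\|_\sigma\,\mu^{(d-2)/4}n^{1/t}.
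\]
If $N\ge\rho k$ and $4t\rho\theta\le1$, then for $G$ with independent standard Gaussian entries,
\[
\big(\EE\|A(G)w-\ip GQw\|_2^2\big)^{1/2}\le\sqrt{2\rho^3k/N}+16t\rho^2\theta .
\]
\end{lemma}

\begin{proof}
We prove the bound for $\overline M(G)$. Exchanging rows and columns proves it for the transpose, and the triangle inequality then gives it for $A(G)$.

\emph{Step 1: reduction to a scalar.} Write
\[
f:=M(G)x^{\otimes k}-\ip GQx^{\otimes k}=\sum_{J\subset[k]}f_J\otimes x^{\otimes([k]\setminus J)},\qquad f_J\in(x^\perp)^{\otimes J}.
\]
Then $\overline M(G)w-\ip GQw$ is a sum over $J\subset[k]$ and $\iota\in[N]^J$. The corresponding term is $N^{-|J|}$ times the tensor with $f_J$ in the positions $(s,\iota_s)_{s\in J}$ and $x$ in all other positions. These terms are mutually orthogonal. As in Hoeffding's variance formula for U-statistics, it follows that
\[
\|\overline M(G)w-\ip GQw\|_2^2=\sum_JN^{-|J|}\|f_J\|_F^2=\EE_\xi\ip f{\xi_1\otimes\dots\otimes\xi_k}^2 .
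\]
Here $\xi_s=x+h_s/\sqrt N$, and the $h_s$ are independent standard Gaussian vectors in $x^\perp$.

Let $g,g'$ be independent standard Gaussian vectors in $\R^n$. Since $f$ is linear in $G$, and $gg'^\top$ has the same covariance as $G$, we obtain
\begin{equation}\label{eq:scalar}
\EE\|\overline M(G)w-\ip GQw\|_2^2=\EE\,(\Phi_W-g^\top Qg')^2 .
\end{equation}
On the right, and for the rest of the proof, the row slots hold $\xi_1,\dots,\xi_k$, the column slots hold $x$, and the probes hold $g,g'$. These arguments are independent, and each has second moment matrix at most the identity.

The vector $Z(x,\dots,x,\cdot)$ has norm at most one and inner product one with $x$, so it equals $x$. In particular $x\in U$. With $P$ the orthogonal projection onto $U$,
\[
\EE\|\xi_s\|_2^2\le\mu,\qquad\EE\|P\xi_s\|_2^2\le1+\rho/N,\qquad\EE\|Pg\|_2^2\le\rho .
\]
Expand $\Phi_W=\sum_{S\subset[4t]}\Phi_S$, where $\Phi_S$ has $E$ at the nodes in $S$ and $Z$ at the others.

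\emph{Step 2: the term $S=\emptyset$.} Let $Z_x=Z[x,\dots,x]$. We have $Z_xx=x$, and by symmetry $Z[g,x,\dots,x]x=Z_xg$. There are $2t-1$ nodes between the probes. So when all $h_s$ vanish, $\Phi_\emptyset=g^\top Z_x^{2t+1}g'=g^\top Qg'$.

Expanding each $\xi_s$ therefore writes $\Phi_\emptyset-g^\top Qg'$ as a sum of $L^2$-orthogonal terms, indexed by the nonempty set $J$ of slots that hold $h_s/\sqrt N$. A chain of copies of $Z$ is bounded by the product of the norms of the projections of its arguments onto $U$. Hence
\begin{equation}\label{eq:empty}
\EE(\Phi_\emptyset-g^\top Qg')^2\le\rho^2\big((1+\rho/N)^k-1\big)\le2\rho^3k/N .
\end{equation}

\emph{Step 3: the terms $S\ne\emptyset$.} Split $S$ into maximal intervals $I$. Let $B_I$ be the product of the matrices at the nodes of $I$, multiplied on the left by $a^\top$ if $1\in I$ and by $P$ otherwise, and on the right by $b$ if $4t\in I$ and by $P$ otherwise. Since $Z[u]=PZ[u]P$,
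\begin{equation}\label{eq:factor}
|\Phi_S|\le\prod_v\|Pv\|_2\cdot\prod_I\|B_I\|_F ,
\end{equation}
where $v$ runs over the slots of the nodes outside $S$. The factors depend on disjoint sets of slots, so they are independent. The first product has second moment at most $\rho^2(1+\rho/N)^k\le4\rho^2$.

We claim that for an interval $I$ with $s$ nodes,
\begin{equation}\label{eq:interval}
\EE\|B_I\|_F^2\le\rho^2\theta^{2s}.
\end{equation}
In an orthonormal basis of $U$, $B_I$ has at most $\rho^2$ entries. Each is a multilinear form in the slots of $I$, of spectral norm at most $\|E\|_\sigma^s$. Choose one slot and take the expectation over it first. Its second moment matrix is at most the identity, so the second moment of the entry is at most $\|E\|_\sigma^{2s}$ times the product of $\EE\|v\|_2^2$ over the \emph{other} slots of $I$. It remains to bound this product by $\mu^{s(d-2)/2}n^{2s/t}$.

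Suppose that $I$ has $i_1$ end slots and $i_2$ probes. Its $s(d-2)+i_1-i_2$ non-probe slots alternate, so at most $(s(d-2)+i_1-i_2+1)/2$ of them are row slots. Column slots contribute a factor of one. There are three cases.
\begin{itemize}
\item If $i_2=0$, then $i_1\le1$ and there are at most $s(d-2)/2+1$ row slots. Choose one of them, if there is one. The product is at most $\mu^{s(d-2)/2}$.
\item If $i_2=1$ and $i_1=0$, there are at most $s(d-2)/2$ row slots. Choose the probe. The product is again at most $\mu^{s(d-2)/2}$.
\item Otherwise $I$ contains both probes, or a probe and an end slot. Then $s\ge t$ and $i_1\le i_2$. Choose a probe. The product is at most $n\mu^{(s(d-2)+1)/2}\le n^2\mu^{s(d-2)/2}$, and $n^2\le n^{2s/t}$.
\end{itemize}
This proves \eqref{eq:interval}. By \eqref{eq:factor}, $(\EE\Phi_S^2)^{1/2}\le2\rho(\rho\theta)^{|S|}$, and so
\[
\sum_{S\ne\emptyset}(\EE\Phi_S^2)^{1/2}\le2\rho\big((1+\rho\theta)^{4t}-1\big)\le16t\rho^2\theta .
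\]
Combining this with \eqref{eq:scalar} and \eqref{eq:empty} proves the lemma.
\end{proof}

\subsection{Recovering a rank-one direction}

The matrices $A(G)$ may have many eigenvalues far larger than $\ip GQ$. The next lemma uses only the signs of eigenvalues, so it needs no bound on their size. We set $\sign(0)=1$ and apply $\sign$ to a symmetric matrix through its eigenvalues.

\begin{lemma}\label{lem:extract}
Let $g\mapsto A(g)$ be a given linear map from $\R^b$ to symmetric $D\times D$ matrices, and let $0<\tau<1$. Suppose that there are an unknown unit vector $w$ and an unknown $s\in\R^b$ with $\|s\|_2\ge1$ such that
\[
\EE\|A(g)w-\ip gsw\|_2^2\le\tau^6
\]
for standard Gaussian $g$. In time $(2D)^{C/\tau^4}b^C$ one can compute a list that, with probability at least $1/2$, contains a vector within distance $5\tau$ of $\sqrt{2/\pi}\,s/\|s\|_2$.
\end{lemma}

\begin{proof}
Draw $J=\lceil32\tau^{-4}\log(8D)\rceil$ independent Gaussian vectors $g_1,\dots,g_J$. For each $\epsilon\in\{\pm1\}^J$, compute a unit eigenvector $\omega$ for the largest eigenvalue of $\sum_j\epsilon_j\sign A(g_j)$, and define
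\[
h(g)=\omega^\top\sign(A(g))\,\omega\in[-1,1].
\]
Add to the list the average of $g\,h(g)$ over $\lceil4b/\tau^2\rceil$ fresh samples. This takes the stated time.

For the analysis, let $\chi(g)=\sign\ip gs$ and $\Gamma=\EE[\chi(g)\sign A(g)]$. An eigenvalue of $A(g)$ whose sign differs from $\chi(g)$ is at distance at least $|\ip gs|$ from $\ip gs$. So the squared norm of the projection of $w$ onto the corresponding eigenspaces is at most
\[
\min\big\{1,\ \|A(g)w-\ip gsw\|_2^2/\ip gs^2\big\}.
\]
Since $\mathbb P(|\ip gs|\le\tau^2)\le\tau^2$, the mean of this quantity is at most $2\tau^2$. Thus $w^\top\Gamma w\ge1-4\tau^2$.

The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} implies that independent, centered, symmetric $D\times D$ matrices $Y_1,\dots,Y_J$ of norm at most $2$ satisfy $\mathbb P(\|\sum_jY_j\|\ge u)\le2De^{-u^2/(32J)}$. Hence, with probability at least $3/4$,
\[
\Big\|\frac1J\sum_j\chi(g_j)\sign A(g_j)-\Gamma\Big\|\le\tau^2 .
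\]
On this event, consider the sign pattern $\epsilon_j=\chi(g_j)$. Its eigenvector satisfies $\EE[h\chi]=\omega^\top\Gamma\omega\ge1-6\tau^2$, so $\EE(h-\chi)^2\le12\tau^2$. Bessel's inequality gives $\|\EE[g(h-\chi)]\|_2\le4\tau$, and $\EE[g\chi]=\sqrt{2/\pi}\,s/\|s\|_2$. Finally, the sample average estimates $\EE[gh]$ with mean squared error at most $\tau^2/4$. Its error is therefore at most $\tau$ with probability at least $3/4$.
\end{proof}

We now return to tensors in $\R^{n_1\times\dots\times n_d}$.

\begin{lemma}\label{lem:one}
Given $W$, $\rho$ and $p$, one can compute in time $n^{(2\rho)^Ct^2\ell}\log(2/p)$ vectors $u_1,\dots,u_d$ of norm at most one with the following property. If $W=Z+E$ with $0\ne Z\in\M_\rho$ and $\|Z\|_\sigma\ge C_1\rho^5L\|E\|_\sigma$, then $|Z(u_1,\dots,u_d)|\ge c\|Z\|_\sigma$ with probability at least $1-p$.
\end{lemma}

\begin{proof}
Let $n'=\sum_in_i\le dn$, and write $v\in\R^{n'}$ in blocks $v^{(1)},\dots,v^{(d)}$. For a tensor $F$, define the symmetric tensor
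\[
\widetilde F(v_1,\dots,v_d)=\frac1{d!}\sum_{\pi}F\big(v_{\pi(1)}^{(1)},\dots,v_{\pi(d)}^{(d)}\big),
\]
where $\pi$ runs over the permutations of $[d]$. Then $d^{-d/2}\|F\|_\sigma\le\|\widetilde F\|_\sigma\le\|F\|_\sigma$. Also $\widetilde Z\in U^{\otimes d}$ for a subspace $U$ of dimension at most $\rho'=d\rho$.

\emph{The algorithm.} Set $\tau=1/(224d^2\rho')$ and $N=\ell+\lceil8\rho'^3k\tau^{-6}\rceil$. Form the family \eqref{eq:A} from $\widetilde W$ and apply Lemma \ref{lem:extract}, with $b=n'^2$ and $D=n'^{\,kN}$. Pool the lists from $\lceil\log_2(2/p)\rceil$ independent runs. View each listed vector as an $n'\times n'$ matrix, and compute a unit eigenvector $\hat x$ for the largest eigenvalue of its symmetric part. Return the blocks of the $\hat x$ that maximizes $|\widetilde W(\hat x,\dots,\hat x)|$. Since $kN\le C\rho^9t^2\ell$, the running time is as claimed.

\emph{Analysis.} The output is unchanged when $W$ is multiplied by a positive number, so assume that $\|\widetilde Z\|_\sigma=1$. By Banach's theorem \cite{Banach}, the spectral norm of a real symmetric tensor is the maximum absolute value of its form on the unit sphere. Changing the sign of one block if needed, we get a unit vector $x$ with $\widetilde Z(x,\dots,x)=1$.

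Apply Lemma \ref{lem:chain} with $n'$ and $\rho'$. We have $\mu\le(d+1)n/\ell$, so $t\theta\le CL\|E\|_\sigma\le C/(C_1\rho^5)$. For large $C_1$, the hypotheses of that lemma hold and each of its two error terms is at most $\tau^3/2$.

We next describe $Q$. For a unit vector $v\perp x$, the form of $\widetilde Z$ at $x\cos\phi+v\sin\phi$ equals
\[
1+\tfrac d2\big((d-1)\,v^\top\widetilde Z[x,\dots,x]\,v-1\big)\phi^2+O(\phi^3).
\]
It never exceeds one, so the eigenvalues of $\widetilde Z[x,\dots,x]$ on $x^\perp$ lie in $[-1,1/2]$. The same is true of its odd power $Q$. Moreover $Qx=x$ and $1\le\|Q\|_F\le\sqrt{\rho'}$.

Lemma \ref{lem:extract} thus applies with $s=Q$. With probability at least $1-p$, a positive multiple of some listed matrix is within Frobenius distance
\[
5\tau\sqrt{\pi\rho'/2}\le\beta:=1/(32d^2)
\]
of $Q$, and so is its symmetric part. The corresponding $\hat x$ satisfies
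\[
1-2\beta\le\hat x^\top Q\hat x\le1-\tfrac12\big(1-\ip{\hat x}x^2\big).
\]
Hence $\min_\pm\|\hat x\pm x\|_2^2\le8\beta=1/(4d^2)$. By multilinearity, $|\widetilde Z(\hat x,\dots,\hat x)|\ge1/2$. Selecting with $\widetilde W$ in place of $\widetilde Z$ loses at most $2\|E\|_\sigma\le1/4$. The output therefore has $|Z(u_1,\dots,u_d)|\ge1/4\ge\frac14d^{-d/2}\|Z\|_\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:op}}

Let $P^i_V$ denote orthogonal projection onto a subspace $V$ in mode $i$. It increases neither the spectral norm nor any unfolding rank. By telescoping,
\begin{equation}\label{eq:tele}
\|F-P^1_{V_1}\cdots P^d_{V_d}F\|_F\le\sum_i\|P^i_{V_i^\perp}F\|_F .
\end{equation}
The truncated HOSVD $\mathcal T_r(F)\in\M_r$ satisfies $\|\mathcal T_r(F)-F\|_F\le\sqrt d\,\|F-X\|_F$ for all $X\in\M_r$ \cite{DDV,RSS}. Since $1+\sqrt d\le d$,
\begin{equation}\label{eq:hosvd}
\|\mathcal T_r(F)-X\|_F\le d\,\|F-X\|_F .
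\end{equation}
We compute two candidates $H_1,H_2\in\M_r$, and let $\HH_r(W;Y)$ be the one closer to $W$ in Frobenius norm. Write $E=W-X$.

\emph{The global candidate.} Let $\rho=2r$ and $Z=X-Y\in\M_\rho$, so that $W-Y=Z+E$. Put $\gamma=c\rho^{-(d-1)/2}$, with $c$ from Lemma \ref{lem:one}, and $J=\lceil2\gamma^{-2}\log(8d^2)\rceil$. For each mode $i$, start with $V_i=\{0\}$ and repeat the following $J$ times: apply Lemma \ref{lem:one} to $P^i_{V_i^\perp}(W-Y)$ with failure probability $p/(dJ)$, and adjoin $u_i$ to $V_i$. Then set
\[
\Pi=P^1_{V_1}\cdots P^d_{V_d},\qquad H_1=\mathcal T_r\big(Y+\Pi(W-Y)\big).
\]

With probability at least $1-p$, every call whose hypothesis holds succeeds. Consider one call, and let $Z'=P^i_{V_i^\perp}Z$. If the hypothesis fails for $Z'$, then $\|Z'\|_F\le(2r)^CL\|E\|_\sigma$ by \eqref{eq:norms}, and this remains true as $V_i$ grows. If it holds, then $|Z'(u_1,\dots,u_d)|\ge\gamma\|Z'\|_F$. Contracting $Z'$ in mode $i$ with the normalized component of $u_i$ in $V_i^\perp$ then gives a tensor of norm at least $\gamma\|Z'\|_F$. So adjoining $u_i$ multiplies $\|Z'\|_F^2$ by at most $1-\gamma^2$. After $J$ rounds, in either case,
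\[
\|P^i_{V_i^\perp}Z\|_F\le\frac{\|Z\|_F}{8d^2}+(2r)^CL\|E\|_\sigma .
\]
Also $\Pi E\in\M_J$, so $\|\Pi E\|_F\le J^{(d-1)/2}\|E\|_\sigma$. Since $Y+\Pi(W-Y)-X=(\Pi Z-Z)+\Pi E$, the bounds \eqref{eq:tele} and \eqref{eq:hosvd} give
\begin{equation}\label{eq:H1}
\|H_1-X\|_F\le\tfrac18\|Y-X\|_F+(2r)^CL\|E\|_\sigma .
\end{equation}

\emph{The local candidate.} This is a variant of one step of higher order orthogonal iteration. Let $Y_k$ be the column space of the mode-$k$ unfolding of $Y$. Let $V_i'$ be the column space of the mode-$i$ unfolding of $\prod_{k\ne i}P^k_{Y_k}W$, so that $\dim V_i'\le r^{d-1}\le q$. Set
\[
\Pi'=P^1_{V_1'}\cdots P^d_{V_d'},\qquad H_2=\mathcal T_r(\Pi'W).
\]

Suppose that $\|Y-X\|_F\le\sigma_{\min}(X)/2$. A unit vector $u$ in the column space of the unfolding $X_{(k)}$ can be written as $X_{(k)}v$ with $\|v\|_2\le1/\sigma_{\min}(X)$. Its distance from $Y_k$ is at most $\|(X-Y)_{(k)}v\|_2\le1/2$. So projection onto $Y_k$ shrinks vectors of this column space by a factor of at most two.

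The orthogonal projection $\Pi_i=P^i_{(V_i')^\perp}\prod_{k\ne i}P^k_{Y_k}$ annihilates $W$, and its range lies in $\M_q$. Therefore
\[
\|P^i_{(V_i')^\perp}X\|_F\le2^{d-1}\|\Pi_iX\|_F=2^{d-1}\|\Pi_iE\|_F\le2^{d-1}\|E\|_{[q]} .
\]
Likewise $\|\Pi'E\|_F\le\|E\|_{[q]}$. By \eqref{eq:tele} and \eqref{eq:hosvd},
\begin{equation}\label{eq:H2}
\|H_2-X\|_F\le d\,(d2^{d-1}+1)\|E\|_{[q]} .
\end{equation}

\emph{Selection.} Let $H$ be the selected candidate and $H'$ the other. Let $\eta$ and $\eta'$ be their distances from $X$, and let $\nu=\|E\|_{[2r]}$. Expanding $\|W-H\|_F^2\le\|W-H'\|_F^2$ gives $\eta^2-2\nu\eta\le\eta'^2+2\nu\eta'$, and hence $\eta\le\eta'+2\nu$. Since $\nu\le\|E\|_{[q]}$ and $\nu\le(2r)^{(d-1)/2}\|E\|_\sigma$, parts (a) and (b) follow from \eqref{eq:H1} and \eqref{eq:H2}. The $dJ$ calls to Lemma \ref{lem:one} dominate the running time. \qed

\section{Conclusion}\label{sec:end}

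With a suitable thresholding operator, the TRIP alone guarantees global recovery of low CP-rank tensors far beyond the exponentially small parameter required in \cite{GLMNQ}. At fixed rank, polynomial time suffices for $\delta\lesssim n^{-(d-2)/4-\varepsilon}$. For larger $\delta$, the running time for an arbitrary map matches the low-degree prediction for Gaussian maps, up to logarithmic factors in the exponent. The operator uses very large matrices and is not proposed as a practical routine. It remains open whether the endpoint $\delta\asymp n^{-(d-2)/4}$ can be reached in polynomial rather than quasi-polynomial time, and whether \eqref{eq:main2} holds along the whole tradeoff without a condition on $\sigma_{\min}(X)$.

\end{document}
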